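# One-Round Distributed Learning of Linear Predictors: Minimax Risk and a Sharp Threshold at Three Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds for distributed second-order methods require a growing number of communication rounds to reach the statistical accuracy $N^{-1/2}$ of $N$ samples. We show that one round suffices for linear prediction with a curved loss whose third derivative is bounded. This holds for any number of machines, any dimension and any distribution of bounded features. Each worker makes one Hessian-free pass over its data and sends polylogarithmically many vectors. The method is a multistage Newton scheme in which every sample is expanded around its own point, read off from the whole regularization path. We also prove that three derivatives is the exact threshold. With $K$ machines of $n$ samples each, messages of $m$ vectors, and losses of Hölder smoothness $s\in[2,3]$, the minimax excess risk of one-round protocols is
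$$\frac1{\sqrt{nK}}+\frac{n^{-(s-1)/4}}{\sqrt{n+mK}}$$
up to logarithmic factors. The lower bound allows arbitrary encodings and unlimited computation.

## 1 Introduction

Supervised learning seeks a minimizer of the expected risk
$$\min_{w\in\mathbb R^d}L(w)=\mathbb E_z[f(w,z)],\tag{1}$$
where the law of $z=(x,y)$ is known only through $N$ independent samples. Without assumptions on the dimension or the conditioning, the attainable excess risk is of order $V_N=N^{-1/2}$, which is called the statistical accuracy. When the samples are divided among $K$ machines with $n=N/K$ each, the main question is how much communication this accuracy costs.

Most answers come from solving the regularized empirical risk minimization (ERM) problem iteratively. DANE (Shamir et al., 2014) and DiSCO (Zhang and Xiao, 2015) use local data as a preconditioner. The DANCE method of Jahani et al. (2020), our starting point, combines DiSCO with the adaptive sample size strategy of Mokhtari et al. (2016). It follows a path of problems with decreasing regularization and needs $\tilde{\mathcal O}(N^{1/4})$ rounds for smooth self-concordant losses. Sokolov et al. (2026) obtain $\tilde{\mathcal O}(\max\{N^{1/7},K^{1/4}\})$ rounds. Distributed SVRG needs logarithmically many rounds when $K\lesssim n$ (Lee et al., 2017; Wang et al., 2017).

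A single round is harder, because averaging does not remove the bias of local solutions. Averaging is rate optimal for $K\lesssim n$, and a bootstrap correction extends this to $K\lesssim n^2$ (Zhang et al., 2013). However, the constants depend on the strong convexity parameter. When that parameter is small, averaging can be no better than one machine (Shamir et al., 2014). Extrapolation methods also rely on strong convexity (Mangold et al., 2025). For least squares, stochastic gradient descent (SGD) is unbiased and can be averaged (Jain et al., 2018).

On the negative side, Salehkaleybar et al. (2021) show that one round gains almost nothing in high dimension when a sample is an arbitrary smooth convex function. Their result does not cover linear models, where a sample is only $d+1$ numbers.

**Table 1: Rounds needed to reach $V_N$, up to logarithmic factors.** The multi-round methods also apply beyond linear models.

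| Method | Rounds | Machines | Losses |
|---|---|---|---|
| DANCE | $N^{1/4}$ | any $K$ | smooth, self-concordant |
| Distributed SVRG | logarithmic | $K\lesssim n$ | smooth |
| Averaged SGD | exactly 1 | $K\lesssim n$ | least squares |
| **CODA (this paper)** | **exactly 1** | **any $K$** | Assumptions 1 and 2 with $s=3$ |

In this paper we determine the power of one round for linear models.

1. We propose the Clipped-path One-round Distributed Algorithm (CODA). For losses with a bounded third derivative, it attains excess risk $\mathcal O(V_N)$ for every $K$.
2. We find the minimax risk of one-round protocols as a joint function of $n$, $K$, the message length and the smoothness $s$.
3. It follows that for every $s<3$, messages must be polynomially longer once $K$ exceeds about $n^{(s-1)/2}$.

Thus the third-order regularity assumed in the analysis of DANCE is exactly the smoothness that makes interaction unnecessary.

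Several ingredients are borrowed. Running SGD on a quadratic model around a pilot estimate is due to Bach and Moulines (2013), who assume bounded kurtosis of the features. Our pilot, which removes that assumption, is related to the adaptive interval rules of Lepski (1990) and Goldenshluger and Nemirovski (1997). The master uses a control variate, as in Johnson and Zhang (2013) and Jordan et al. (2019). The lower bound uses the van Trees argument (Gill and Levit, 1995) and a bound on the Fisher information of short messages (Barnes et al., 2020).

Section 2 states the assumptions and the communication model. Section 3 describes the method, Section 4 gives the guarantees, and Section 5 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

We consider linear models $f(w,z)=\phi_z(x^\top w)$ with $\|x\|\le1$, where $\phi_z(u)=\phi(u,y)$ is a known scalar loss. The model may be misspecified. Fix $\Lambda\ge1$ and $s\in[2,3]$.

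**Assumption 1.** Each $\phi_z$ is twice continuously differentiable with $0\le\phi_z''\le1$. Almost surely, $\mathbb E[\phi_z'(0)^2\mid x]\le1$ and $\mathbb E[\phi_z''(u)\mid x]\ge1/\Lambda$ for all $|u|\le1$. The risk $L$ has a minimizer $w^*$ over $\mathbb R^d$ with $\|w^*\|\le1$.

**Assumption 2.** For all $z$ and all $u,v\in[-1,1]$, we have $|\phi_z''(u)-\phi_z''(v)|\le\Lambda|u-v|^{s-2}$.

The curvature condition concerns only the scalar loss. The matrix $S=\mathbb E[xx^\top]$ may be singular, so $L$ need not be strongly convex.

Assumption 2 is vacuous for $s=2$. For $s=3$ it follows from self-concordance, since $|\phi'''|\le\Lambda(\phi'')^{3/2}\le\Lambda$. After rescaling, the case $s=3$ includes logistic regression, with $\Lambda$ exponential in the bound on the margins. It also includes losses that are not analytic. One example is the quantile loss smoothed by a fixed Lipschitz kernel of compact support, when the conditional density of $y$ is locally bounded below.

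**Definition 1.** In a *one-round protocol with budget $m$*, each of $K$ machines holds $n$ independent samples. Machine 1 is the master. Every other machine sends it one message, consisting of at most $m$ local samples and $md$ further bits. The master then outputs $\hat w$. Shared randomness and unlimited computation are allowed.

Let $\Delta(w)=L(w)-L(w^*)$. The minimax risk is
$$\mathcal R_s(n,K,m)=\sup_{d,\phi}\ \inf_{\text{protocols}}\ \sup_{P}\ \mathbb E\,\Delta(\hat w),$$
where $P$ ranges over the laws of $z$ for which Assumptions 1 and 2 hold.

We write $\|v\|_S^2=v^\top Sv$ for vectors and $\|h\|_r=(\mathbb E_z|h(z)|^r)^{1/r}$ for functions. We set $q=2(s-1)\in[2,4]$, and $[u]$ denotes the projection of $u$ onto $[-1,1]$. Unless stated otherwise, constants $c,C,C_0,n_0$ depend only on $s$ and $\Lambda$. In the algorithms we discard up to three samples so that $4$ divides $n$.

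## 3 Clipped-Path One-Round Distributed Algorithm

A *pilot* is a function $p$ from features to $[-1,1]$. It need not be linear. Expanding each loss around its own pilot value gives the Newton model
$$a_p(w,z)=\phi_z'(p(x))+\phi_z''(p(x))\,(x^\top w-p(x)),\qquad H_p=\mathbb E_z[\phi_z''(p(x))xx^\top].$$
Assumption 1 gives $S/\Lambda\preceq H_p\preceq I$. Assumption 2 gives, for $\|w\|\le1$,
$$\|a_p(w,z)-\phi_z'(x^\top w)\|_2\le\Lambda\,\|p(x)-x^\top w\|_q^{s-1}.\tag{2}$$

We solve Newton systems by SGD instead of conjugate gradients. Since $a_p$ is affine in $w$, the sampling noise causes no bias.

> **Algorithm 1: $\mathrm{SGD}(p,\lambda,\eta,b)$**
> 1. Set $v_0=0$.
> 2. For $i=0,\dots,b-1$, take an unused sample $z$ and set $v_{i+1}=v_i-\eta\,(a_p(v_i,z)x+\lambda v_i)$.
> 3. Return $v_b$.

**Lemma 1.** Fix a pilot $p$, and let $0<\eta\le1/(6\Lambda)$ and $0\le\eta\lambda\le1/2$. The means $\mathbb Ev_i$ follow the deterministic iteration $v\mapsto v-\eta(\mathbb E_z[a_p(v,z)x]+\lambda v)$. If they all have norm at most $D$, then
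$$\operatorname{Cov}(v_i)\preceq\Gamma\eta I,\qquad\Gamma=6\Lambda\big(1+(2+D)^2\big).$$

For $s=3$, inequality (2) says that the squared error of the model is governed by the *fourth* moment of the pilot's error. We need this moment to be about $1/n$. The usual local estimator guarantees only $n^{-1/2}$, because its error may be concentrated on rare features.

To do better, we use the entire regularization path. Between consecutive stages near $\lambda$, the predictions move by an amount $U$ with $\mathbb EU^2\lesssim\lambda$. Each prediction is observed with noise $\tau\approx(\lambda n)^{-1/2}$. If we follow a movement only when it exceeds the noise, the error is about $\min\{|U|,\tau\}$, and
$$\mathbb E\min\{|U|,\tau\}^4\le\tau^2\,\mathbb EU^2\approx1/n$$
at every stage. This allows one machine to continue the path to $\lambda\approx1/n$, far below its own statistical accuracy $n^{-1/2}$.

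Let $\ell=\log n$ and
$$\alpha=C_0\,(\ell^7/n)^{(s-1)/2},\tag{3}$$
where $C_0\ge1$ is fixed in Appendix A.2. For $s>2$, choose $\delta\in(0,1/4]$ with $\Lambda^2(4\delta)^{s-1}\le\delta/2$, and set
$$\lambda_j=(2/\delta)(1+\delta/\Lambda)^{-j}.$$
Let $J$ be the last index with $\lambda_J\ge\alpha$, and let $\bar J=\mathcal O(\ell)$ be the last index with $\lambda_{\bar J}\ge1/n$. Let $R$ be the smallest odd integer that is at least $40\ell$. Finally, set
$$b=\lfloor n/(4\bar JR)\rfloor,\qquad\eta_j=\ell/(\lambda_jb),\qquad\tau_j=21\sqrt{\Lambda\eta_j}.$$

> **Algorithm 2: Pilot**
> 1. Set $p_0\equiv0$.
> 2. For $j=1,\dots,J$:
>    - Run $\mathrm{SGD}(p_{j-1},\lambda_j,\eta_j,b)$ independently $R$ times, obtaining $v_{j,1},\dots,v_{j,R}$.
>    - Define $\hat\mu_j(x)=[\operatorname{median}_r\,x^\top v_{j,r}]$.
>    - Define $p_j(x)$ as the point within distance $\tau_j$ of $\hat\mu_j(x)$ that is closest to $p_{j-1}(x)$.
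> 3. Return $p=p_J$, represented by the vectors $v_{j,r}$.

For $s=2$, the pilot is simply $p(x)=[x^\top v]$, where $v$ is the averaged iterate of projected SGD on the unit ball with $n/4$ samples.

Let $t=1/(\alpha+V_N)$, $1\le m\le n/4$ and $M=n/4+m(K-1)$.

> **Algorithm 3: CODA**
>
> *Each machine $k$ splits its data into four equal parts.*
> 1. On the first part, compute a pilot $p^k$.
> 2. On the second, compute $v^k=\mathrm{SGD}(p^k,0,4t/n,n/4)$. Write $a^k(z)=a_{p^k}(v^k,z)$.
> 3. On the third, compute the sample mean $g^k$ of $a^k(z)x$.
> 4. Send $p^k$, $v^k$, $g^k$ and the first $m$ samples of the fourth part.
>
> *The master pools its own fourth part with the received samples to obtain $z_1,\dots,z_M$.*
>
> 5. Set $\hat a=\frac1K\sum_ka^k$, $\hat g=\frac1K\sum_kg^k$, $\gamma=\min\{1/6,\sqrt{t/M}\}$ and $w_1=0$.
> 6. With $\Pi$ the projection onto the unit ball, iterate
> $$w_{i+1}=\Pi\Big(w_i-\gamma\big((\phi_{z_i}'(x_i^\top w_i)-\hat a(z_i))x_i+\hat g\big)\Big).$$
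> 7. Return $\hat w=\frac1M\sum_{i=1}^Mw_i$.

**Distributed implementation.** Nothing is broadcast. A worker reads each sample once, forms no matrix, and performs $\mathcal O(nd\log^2n)$ operations. It sends $m$ samples and $\mathcal O(\log^2n)$ vectors, each of which can be encoded in $\mathcal O(d\log N)$ bits (Appendix A.4). Each step of the master costs $\mathcal O(Kd\log^2n)$ operations.

## 4 Complexity Analysis

The first result controls the pilot. It requires no condition on the dimension, the spectrum of $S$ or the kurtosis of $x$.

**Theorem 1.** Under Assumptions 1 and 2, for $n\ge n_0$, the pilot satisfies
$$\mathbb E\,|p(x)-x^\top w^*|^{2(s-1)}\le C\alpha,$$
where $x$ is a fresh feature vector. For $s=3$, the fourth moment of the error is $\mathcal O(\log^7n/n)$.

**Theorem 2.** Under Assumptions 1 and 2, for $n\ge n_0$, $K\ge1$ and $1\le m\le n/4$, CODA satisfies
$$\mathbb E\,\Delta(\hat w)\le C\Big(V_N+\sqrt{\frac{\alpha}{n+mK}}\Big).\tag{4}$$
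Moreover, the plain average $\frac1K\sum_kv^k$ has expected excess risk at most $C(V_N+\alpha)$.

**Corollary 1.** Let $s=3$. For all $n\ge2$, $K$ and $d$, one round with messages of $\mathcal O(\log^7n)$ vectors attains $\mathbb E\,\Delta(\hat w)\le CV_N$. If $n\ge n_0$ and $K\le n/\log^{14}n$, averaging a single vector per machine suffices.

In the second regime the running time also scales linearly with $1/K$, up to logarithms, since the master only computes an average.

The next result shows that no protocol improves on (4) by more than logarithmic factors.

**Theorem 3.** Let $s\in[2,3]$, $\Lambda\ge4$, $n\ge2$, $K\ge1$ and $1\le m\le n$. For an absolute constant $c>0$,
$$\mathcal R_s(n,K,m)\ge c\,\Big(V_N+\frac1{\log^4N}\cdot\frac{n^{-(s-1)/4}}{\sqrt{n+mK}}\Big).$$

**Corollary 2.** If $\Lambda\ge4$ and $C\log^3N\le m\le n$, then
$$\mathcal R_s(n,K,m)=\tilde\Theta\Big(\frac1{\sqrt N}+\frac{n^{-(s-1)/4}}{\sqrt{n+mK}}\Big),$$
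where $\tilde\Theta$ hides powers of $\log N$. Up to such factors, one round reaches statistical accuracy if and only if
$$K\le n^{(s-1)/2}\qquad\text{or}\qquad m\ge n^{(3-s)/2}.$$

The second condition holds with short messages for all $n$ exactly when $s=3$. For example, take $K=n$ and a polylogarithmic budget. The minimax risk is then $N^{-(s+1)/8}$, which ranges from $N^{-3/8}$ for merely smooth losses to $N^{-1/2}$ for self-concordant ones.

The hard instance has two blocks of features. A worker can estimate the predictions of the first block only to accuracy about $n^{-1/4}$, and the loss oscillates at a slightly finer scale. The phases of these oscillations decide which part of the second block's data matters. Each worker must therefore compress that data without knowing which part to keep.

## 5 Conclusion

We determined the minimax risk of one-round learning for linear models with curved losses. Three bounded derivatives allow statistical accuracy with short messages on any number of machines, and no smaller Hölder exponent does.

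The results are theoretical, and we have not optimized constants or logarithms. For large $K$, the master receives a few raw samples per worker and does a substantial share of the computation. Reducing that computation and finding the minimax risk for two or more rounds remain open.

## A Technical Proofs

### A.1 Proof of Lemma 1

The recursion for $\bar v_i=\mathbb Ev_i$ holds because $a_p$ is affine and each sample is independent of the current iterate.

Let $A=I-\eta(H_p+\lambda I)$, so that $0\preceq A^2\preceq A\preceq I-\eta H_p$. Then
$$v_{i+1}-\bar v_{i+1}=A(v_i-\bar v_i)-\eta\big(a_p(v_i,z)x-\mathbb E_z[a_p(v_i,z)x]\big).$$
The last term has conditional mean zero. Hence
$$\operatorname{Cov}(v_{i+1})\preceq A\operatorname{Cov}(v_i)A+\eta^2\,\mathbb E[a_p(v_i,z)^2xx^\top].\tag{5}$$

Suppose that $\operatorname{Cov}(v_i)\preceq\Gamma\eta I$, which is true for $i=0$. We have
$$|a_p(v_i,z)|\le|\phi_z'(0)|+(2+D)+|x^\top(v_i-\bar v_i)|.$$
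Taking the expectation given $x$ first, and using $S\preceq\Lambda H_p$ and $3\Lambda\eta\le1/2$,
$$\mathbb E[a_p(v_i,z)^2xx^\top]\preceq3\big(1+(2+D)^2+\Gamma\eta\big)S\preceq\Gamma H_p.$$
So (5) gives $\operatorname{Cov}(v_{i+1})\preceq\Gamma\eta(I-\eta H_p)+\eta^2\Gamma H_p=\Gamma\eta I$. ∎

### A.2 Proof of Theorem 1

On the unit ball, $\nabla^2L\succeq S/\Lambda$, so $\Delta(w)\ge\|w-w^*\|_S^2/(2\Lambda)$. The stochastic gradients have second moment at most $4$ there. For $s=2$, the standard bound $\mathbb E\Delta\le C/\sqrt n$ for averaged projected SGD therefore proves the claim. Assume now that $s>2$.

**The exact path.** Let $w_j^*$ minimize $L(w)+\lambda_j\|w\|^2/2$. Comparison with $w^*$ gives $\|w_j^*\|\le1$. Define
$$|v|_j^2=\|v\|^2+\|v\|_S^2/\lambda_j.$$
Then $|v|_j\le2|v|_{j-1}$. Since $\mathbb E|x^\top v|^q\le\|v\|^{q-2}\|v\|_S^2$, we also have
$$\|x^\top v\|_q\le\lambda_j^{1/q}|v|_j.\tag{6}$$

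Suppose that $H\succeq S/\Lambda$ and $(H+\lambda_jI)v=\lambda_jh+\mathbb E_z[r(z)x]$. Taking the inner product with $v$ and applying Cauchy–Schwarz gives
$$|v|_j\le\Lambda\big(\|h\|+\|r\|_2/\sqrt{\lambda_j}\big).\tag{7}$$

Subtracting optimality conditions gives, for suitable averages $H,H'$ of $\nabla^2L$ over segments of the unit ball,
$$(H+\lambda_jI)(w_j^*-w_{j-1}^*)=\lambda_j\tfrac\delta\Lambda w_{j-1}^*,\qquad(H'+\lambda_jI)(w_j^*-w^*)=-\lambda_jw^*.$$
By (7),
$$|w_j^*-w_{j-1}^*|_j\le\delta,\qquad|w_j^*-w^*|_j\le\Lambda.\tag{8}$$
Finally, $\|w_0^*\|\le\|\nabla L(0)\|/\lambda_0\le\delta/2$, so $|w_0^*|_0\le\delta$.

**Parameters.** Put $\beta=7(\Lambda\ell/b)^{1/4}+2n^{-1/2}$. Since $b\ge cn/\ell^2$, we have $\bar J\beta\le C(\ell^7/n)^{1/4}$. Choose $C_0$ in (3) so that
$$\bar J\beta\le\delta\alpha^{1/q}.\tag{9}$$
For large $n$ we have $\ell^7/n\le\alpha\le1$. Hence $J\le\bar J$ and $\lambda_J\le2\alpha$. Also $\eta_j\le C\ell^{-4}$ and $\eta_j\lambda_j\le C\ell^3/n$ for $j\le J$, so Lemma 1 applies when $n\ge n_0$.

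**The invariant.** Let $\bar v_j$ be the common mean of $v_{j,1},\dots,v_{j,R}$, given the earlier stages. Set $\bar v_0=0$ and $\mu_j(x)=[x^\top\bar v_j]$. We claim that
$$|\bar v_j-w_j^*|_j\le\delta,\qquad\|p_j-\mu_j\|_4\le j\beta.\tag{10}$$
This holds for $j=0$. Condition on a history for which it holds at $j-1$. We show that it holds at $j$ with probability at least $1-n^{-3}$.

*The Newton step.* By (8), $|\bar v_{j-1}-w_j^*|_j\le3\delta$. Since $x^\top w_j^*\in[-1,1]$ and $q\le4$, inequalities (6) and (9) give
$$\|p_{j-1}-x^\top w_j^*\|_q\le4\delta\lambda_j^{1/q}.$$
Write $p=p_{j-1}$ and $r(z)=a_p(w_j^*,z)-\phi_z'(x^\top w_j^*)$. By (2), $\|r\|_2\le\Lambda(4\delta)^{s-1}\sqrt{\lambda_j}$.

Let $\tilde w$ solve $\mathbb E_z[a_p(\tilde w,z)x]+\lambda_j\tilde w=0$. Then $(H_p+\lambda_jI)(\tilde w-w_j^*)=-\mathbb E_z[rx]$, so (7) gives
$$|\tilde w-w_j^*|_j\le\Lambda^2(4\delta)^{s-1}\le\delta/2.$$

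With $A=I-\eta_j(H_p+\lambda_jI)$, the mean SGD iterates are $(I-A^i)\tilde w$. Their norms are at most $\|\tilde w\|\le2$. Moreover $\|A^b\|\le e^{-\ell}=1/n$, so
$$|\bar v_j-\tilde w|_j\le2\sqrt{1+n}/n\le\delta/2.$$
This proves the first half of (10). It also gives $|\bar v_j-\bar v_{j-1}|_j\le4\delta\le1$, and therefore
$$\|\mu_j-\mu_{j-1}\|_2^2\le\lambda_j.\tag{11}$$

*The clipping step.* Lemma 1 with $D=2$ gives $\operatorname{Var}(x^\top v_{j,r})\le102\Lambda\eta_j\le\tau_j^2/4$ for every fixed $x$. Call $x$ *bad* if $|\hat\mu_j(x)-\mu_j(x)|>\tau_j$. By the inequalities of Chebyshev and Hoeffding, a fixed $x$ is bad with probability at most $e^{-R/8}\le n^{-5}$. By Markov's inequality, with probability at least $1-n^{-3}$ the bad features have mass at most $n^{-2}$.

If $x$ is not bad, then $p_j(x)$ is the projection of $p_{j-1}(x)$ onto an interval of length $2\tau_j$ that contains $\mu_j(x)$. At such $x$,
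$$|p_j-\mu_j|\le\min\{|p_{j-1}-\mu_j|,2\tau_j\}\le|p_{j-1}-\mu_{j-1}|+\min\{|\mu_j-\mu_{j-1}|,2\tau_j\}.$$
By (11), the fourth moment of the last minimum is at most $4\tau_j^2\lambda_j=1764\Lambda\ell/b$.

For every $x$, the value $p_j(x)$ lies between $p_{j-1}(x)$ and $\hat\mu_j(x)$, and hence in $[-1,1]$. So the error at a bad $x$ is at most $2$. Minkowski's inequality now gives the second half of (10).

**Conclusion.** With probability at least $1-n^{-2}$, (10) holds at $J$. Then (6), (8) and (9) give
$$\|p_J-x^\top w^*\|_q\le\bar J\beta+(\delta+\Lambda)\lambda_J^{1/q}\le C\alpha^{1/q}.$$
The remaining event contributes at most $16n^{-2}$ to the $q$th moment. ∎

### A.3 Proof of Theorem 2 and Corollary 1

**One worker.** Condition on its pilot $p$. Let
$$\epsilon=\|p-x^\top w^*\|_q^q,\qquad r(z)=a_p(w^*,z)-\phi_z'(x^\top w^*).$$
By (2), $\|r\|_2^2\le\Lambda^2\epsilon$. By Theorem 1, $\mathbb E\epsilon\le C/t$.

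For every $v$ we have $|\mathbb E_z[r\,x^\top v]|^2\le\Lambda^3\epsilon\,v^\top H_pv$. Hence $\mathbb E_z[rx]=H_p^{1/2}\theta$ for some $\theta$ with $\|\theta\|^2\le\Lambda^3\epsilon$. Since $\nabla L(w^*)=0$,
$$\mathbb E_z[a_p(w,z)x]=H_p(w-w^*)+H_p^{1/2}\theta.$$

The step size $\eta=4t/n\le4\ell^{-7}$ is admissible in Lemma 1. With $A=I-\eta H_p$, the mean iterates are
$$\bar v_i=(I-A^i)w^*-\eta\sum_{l<i}A^lH_p^{1/2}\theta.$$
For $h\in(0,1]$ and $i\le n/4$, we have $\eta\sum_{l<i}(1-\eta h)^l\le\min\{t,1/h\}$. Also $h(1-\eta h)^{n/2}\le1/t$. Applying these bounds to the eigenvalues of $H_p$ gives $\|\bar v_i\|\le1+\sqrt t\,\|\theta\|$.

Let $\bar v^k$ be the conditional mean of the final iterate $v^k$. The same bounds and Lemma 1 give
$$\|\bar v^k-w^*\|_S^2\le C(1/t+\epsilon),\qquad\operatorname{Cov}(v^k\mid p^k)\preceq C(1+t\epsilon)\eta I.\tag{12}$$
In particular $\mathbb E(x^\top v^k)^2\le C$, and so $\mathbb E\,a^k(z)^2\le C$.

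**Averaging.** Given the pilots, the vectors $v^k-\bar v^k$ are independent and centered. Also $\eta/K=4t/N\le4/t$, because $t\le\sqrt N$. By (12) and Jensen's inequality,
$$\mathbb E\Big\|\frac1K\sum_kv^k-w^*\Big\|_S^2\le C/t.$$
Since $\Delta(w)\le\|w-w^*\|_S^2/2$ for all $w$, this proves the claim about the plain average.

Let $r^k$ be the residual $r$ of worker $k$. Then
$$a^k(z)-\phi_z'(x^\top w^*)=r^k(z)+\phi_z''(p^k(x))\,x^\top(\bar v^k-w^*)+\phi_z''(p^k(x))\,x^\top(v^k-\bar v^k).$$
Average over $k$. Apply Jensen's inequality to the first two terms and conditional independence to the third. With $\chi=\|\hat a(z)-\phi_z'(x^\top w^*)\|_2$, this gives $\mathbb E\chi^2\le C/t$.

The vector $e=\hat g-\mathbb E_z[\hat a(z)x]$ is an average of $N/4$ conditionally independent centered terms. Hence $\mathbb E\|e\|^2\le C/N$.

**The master.** Its $M$ samples are independent of $(\hat a,\hat g)$, on which we condition. Its search direction at $w_i$ equals
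$$\big(\nabla f(w_i,z_i)-\nabla f(w^*,z_i)\big)+\big(u(z_i)-\mathbb E_zu\big)+e,\qquad u(z)=(\phi_z'(x^\top w^*)-\hat a(z))x.$$
The conditional mean of this direction is $\nabla L(w_i)+e$. Convexity and smoothness give $\mathbb E_z\|\nabla f(w,z)-\nabla f(w^*,z)\|^2\le2\Delta(w)$. So its second moment is at most $6\Delta(w_i)+3\chi^2+3\|e\|^2$.

Using $\gamma\le1/6$ and $\|w_i-w^*\|\le2$, we obtain
$$\mathbb E_{z_i}\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-\gamma\Delta(w_i)+4\gamma\|e\|+3\gamma^2(\chi^2+\|e\|^2).$$
Summing over $i$ and using convexity,
$$\mathbb E\Delta(\hat w)\le\frac1{\gamma M}+CV_N+\frac{C\gamma}t\le\frac6M+CV_N+C\sqrt{\frac{\alpha+V_N}M}.$$
Since $5M\ge n+mK\ge2\sqrt N$, this proves (4).

For Corollary 1, take $m=\lceil\log^7n\rceil$, which is at most $n/4$ for $n\ge n_0$. Then $\alpha/(mK)\le C_0/N$. If $n<n_0$, the workers send all their samples and the master runs projected SGD. Finally, $K\le n/\log^{14}n$ implies $\alpha\le C_0V_N$. ∎

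### A.4 Finite precision

For any pilot, the mean iterates in our calls of Algorithm 1 have norm at most $3n$. Taking traces in (5) shows that each transmitted vector has second moment at most $Cn^3$. So all of them lie in the ball of radius $N^4$, except with probability $CN^{-4}$. On that event the output is still in the unit ball, where $\Delta\le2$.

The ball of radius $N^4$ has an $N^{-2}$-net with at most $(3N^6)^d$ points. Round the pilot's vectors to this net before step 2 of CODA. Medians and interval projections are 1-Lipschitz in the maximum norm of their arguments. So the pilot changes uniformly by at most $N^{-2}$, and Theorem 1 still holds.

Rounding $v^k$ and $g^k$ changes $\chi$ and $\|e\|$ by $\mathcal O(N^{-2})$. Thus (4) holds with $\mathcal O(d\log N)$ bits per vector.

### A.5 Proof of Theorem 3 and Corollary 2

**The term $V_N$.** This part is classical. Let $d=\lceil\sqrt N\rceil$ and $\phi(u,y)=(u-y)^2/4$. Let $x$ be a uniformly random basis vector, and let $y=x^\top w^*+\mathcal N(0,1)$ with $w^*\in\{\pm d^{-1/2}\}^d$.

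Flipping one sign changes the law of all $N$ samples by a Kullback–Leibler divergence of $2N/d^2\le2$. Under the uniform prior, each sign is therefore misidentified with constant probability. Hence $\mathbb E\Delta=\mathbb E\|\hat w-w^*\|^2/(4d)\ge cV_N$.

It remains to prove the second term. The notation below is local to this subsection. Let $\epsilon$ be a small absolute constant, fixed at the end. In Steps 1 to 3, $C$ denotes absolute constants that do not depend on $\epsilon$.

**The instance.** Let $\ell=C_1\log N$, and set
$$d_1=\lceil32\ell\sqrt n\rceil,\qquad\rho=(256d_1\ell)^{-1/2},\qquad J=\lceil\epsilon^{-10}(mK\ell+\rho^{-4})\rceil,$$
$$d_2=\lfloor\sqrt J\rho^{1-s}\rfloor,\qquad d=d_1+d_2,\qquad A=\epsilon\rho^{s-1},\qquad W=A^2d_2/J.$$
Choose $C_1$ large enough, depending on $\epsilon$, that $\ell\ge1/\epsilon$ and $nJ\le e^\ell$. The definitions give
$$J\ge n,\qquad d_1\le d_2\le\epsilon^5J,\qquad d_2W\le\epsilon^2.$$

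The loss is
$$\phi(u,y)=\tfrac14(u-y)^2-\tfrac12A\rho\cos(u/\rho).$$
It satisfies $1/4\le\phi''\le3/4$. It also satisfies Assumption 2, because
$$|\phi''(u)-\phi''(v)|\le\tfrac\epsilon2\rho^{s-2}\min\{2,|u-v|/\rho\}\le\epsilon|u-v|^{s-2}.$$

We draw the following parameters independently:

- vectors $\xi_1,\dots,\xi_J$, uniform in $\{\pm1\}^{d_1}$;
- a vector $\theta\sim\mathcal N(0,I_{d_1}/(32d_1^2))$;
- a matrix $B\in\mathbb R^{J\times d_2}$ whose entries are independent with density $2\cos^2(\pi u)$ on $[-\frac12,\frac12]$.

To generate a sample, choose $j$ uniformly from $\{1,\dots,J\}$. Draw $\zeta\in\{\pm1\}^{d_2}$ with independent coordinates of means $B_{jl}$. With independent Gaussian noise, set
$$x=\big(\xi_j/\sqrt{2d_1},\ \zeta/\sqrt{2d_2}\big),\qquad y=\xi_j^\top\theta+\mathcal N(0,1).$$
Thus $\|x\|=1$.

Define $h\in\mathbb R^J$ and $G=(G_1,G_2)$ by
$$h_j=\sin(\xi_j^\top\theta/\rho),\qquad G_1=\frac AJ\sum_jh_j\xi_j,\qquad G_2=\frac AJB^\top h.$$
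We show that no protocol estimates $G_2$ well, whereas any good predictor does.

**Step 1: a worker does not know $h$.** Let $Y=(j_i,y_i)_{i\le n}$ be the indices and responses at one worker. Let $\nu\le n$ be the largest multiplicity of an index, and let $\Psi=\mathbb E[hh^\top\mid\xi,Y]$.

The binomial moment generating function gives $\mathbb Ee^\nu\le Je^{(e-1)n/J}\le e^2J$. Hence $\mathbb E\nu\le3\ell$.

Consider the event that $\nu\le d_1$ and $|\xi_j^\top\xi_{j'}|\le\sqrt{8d_1\ell}$ for all $j\ne j'$. By the inequalities of Markov and Hoeffding, it fails with probability at most
$$Je^{2-d_1}+J^2e^{-4\ell}\le1/(nJ).$$

Given $(\xi,Y)$, the vector $\theta$ is Gaussian with precision matrix
$$F=32d_1^2I+\sum_i\xi_{j_i}\xi_{j_i}^\top.$$
On the event above, let $v=\xi_j\pm\xi_{j'}$ with $j\ne j'$. Then $d_1\le\|v\|^2\le3d_1$. At most $2d_1$ samples have index $j$ or $j'$. Treating these separately,
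$$v^\top Fv\le96d_1^3+6d_1^3+32nd_1\ell\le128d_1^3.$$
By Cauchy–Schwarz,
$$v^\top F^{-1}v\ge\frac{\|v\|^4}{v^\top Fv}\ge\frac1{128d_1}=2\ell\rho^2.$$
The Gaussian characteristic function now gives $|\mathbb E[\cos(v^\top\theta/\rho)\mid\xi,Y]|\le e^{-\ell}\le1/J$.

By the product formula for sines, all off-diagonal entries of $\Psi$ are at most $1/J$ in absolute value. So $\|\Psi\|\le2$ on the event. Since always $\|\Psi\|\le J$,
$$\mathbb E\|\Psi\|\le3,\qquad\mathbb E[\nu\|\Psi\|]\le7\ell.\tag{13}$$

**Step 2: the master cannot estimate $G_2$.** Let $\hat G$ be any bounded function of the master's information. We claim that
$$\mathbb E\|\hat G-G_2\|^2\ge W/2000.\tag{14}$$
It suffices to prove this with all coins of the protocol fixed.

The gradient in $B$ of the log-likelihood of machine $k$'s data is the matrix
$$Z^k_{jl}=\sum_{i:\,j_i=j}\frac{\zeta_{il}-B_{jl}}{1-B_{jl}^2}.$$
The gradient of the log-prior is $Z^0_{jl}=-2\pi\tan(\pi B_{jl})$. Its entries are independent and centered, with variance $4\pi^2$.

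The prior density vanishes at $\pm\frac12$, and $\partial(G_2)_l/\partial B_{jl}=Ah_j/J$. Integrating by parts in each $B_{jl}$, with the data and $(\xi,\theta)$ fixed, gives
$$\mathbb E\Big\langle\hat G-G_2,\ \sum_{k=0}^K(Z^k)^\top h\Big\rangle=\frac{Ad_2}J\,\mathbb E\|h\|^2\ge\frac{Ad_2}4.\tag{15}$$
Here we used $\mathbb Eh_j^2=(1-e^{-16\ell})/2$.

Now condition on $(\xi,\theta,B)$, all the $Y^k$, all messages and the master's data. This determines $\hat G-G_2$, $Z^0$ and $Z^1$. The machines are independent given the parameters. So for $k\ge2$ we may replace $Z^k$ in (15) by
$$U^k=\mathbb E[Z^k\mid\xi,B,Y^k,\text{message }k].$$
The vector $\theta$ is absent from this conditioning because, given $(\xi,B,Y^k)$, it is independent of the worker's vectors $\zeta_i$. For the same reason,
$$\mathbb E\|(U^k)^\top h\|^2=\mathbb E\operatorname{tr}\big((U^k)^\top\Psi U^k\big)\le\mathbb E\big[\|\Psi\|\,\|U^k\|_{\mathrm F}^2\big].\tag{16}$$

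Fix $(\xi,B,Y^k)$. A forwarded sample is determined by its position and its vector $\zeta_i$, which take at most $d$ bits together. So the message has at most $2^{2md}$ values.

By Hoeffding's lemma, for every matrix $T$,
$$\mathbb E\exp\langle T,Z^k\rangle\le\exp(\sigma^2\|T\|_{\mathrm F}^2/2),\qquad\sigma^2=16\nu/9.$$
For any event $E$, Jensen's inequality gives $\exp\langle T,\mathbb E[Z^k\mid E]\rangle\le\exp(\sigma^2\|T\|_{\mathrm F}^2/2)/\Pr(E)$. Optimizing over $T$ yields
$$\|\mathbb E[Z^k\mid E]\|_{\mathrm F}^2\le2\sigma^2\log(1/\Pr(E)).$$
Averaging over the values of the message,
$$\mathbb E\big[\|U^k\|_{\mathrm F}^2\mid\xi,B,Y^k\big]\le4\sigma^2md\log2\le12\nu md_2.$$
By (13), the right side of (16) is at most $84m\ell d_2$.

The vectors $(Z^1)^\top h$ and $(U^k)^\top h$ are independent and centered given $(\xi,\theta,B)$. The entries of $Z^1$ are sums of terms of variance at most $4/3$. So the conditioned sum in (15) has second moment at most
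$$4\pi^2Jd_2+\tfrac43nd_2+84mK\ell d_2\le125Jd_2.$$
Applying Cauchy–Schwarz to (15) proves (14).

**Step 3: a good predictor estimates $G_2$.** Let $\psi=(\xi_j,\zeta)$. Rescale the two blocks of $w$ to a vector $\omega$ with $x^\top w=\psi^\top\omega$. Put $Q=\mathbb E_z[\psi\psi^\top]$ and $\omega_0=(\theta,0)$. In these coordinates,
$$2\nabla L(\omega_0)=G,\qquad(1-\epsilon)Q\preceq2\nabla^2L(\omega)\preceq(1+\epsilon)Q\quad\text{for all }\omega.\tag{17}$$

Let $\mathcal E$ be the event that
$$\|Q-I\|\le\epsilon,\qquad2d_1\|\theta\|^2\le\tfrac14,\qquad\|G_2\|^2\le W,\qquad\|G\|^2\le W/\epsilon.$$
We check that each of these four conditions fails with probability at most $C\epsilon$.

- Draw one vector $\psi_j$ for each index $j$. Marginally, these are independent uniform sign vectors, and $Q=\mathbb E[\frac1J\sum_j\psi_j\psi_j^\top\mid\xi,B]$. For such vectors and $J\ge d$, one has $\mathbb E\|\frac1J\sum_j\psi_j\psi_j^\top-I\|\le C\sqrt{d/J}$ (Vershynin, 2018, Theorem 4.7.1). Apply the inequalities of Jensen and Markov, with $d/J\le2\epsilon^5$.
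- The variable $2d_1\|\theta\|^2$ has mean $1/16$ and variance at most $1/d_1\le\epsilon$.
- Given $h$, the coordinates of $G_2$ are independent. Their second moments are at most $A^2/(4J)$, and their fourth moments are at most $3A^4/(4J)^2$. So $\|G_2\|^2$ has conditional mean at most $W/4$ and conditional variance at most $W^2/d_2$. This also gives $\mathbb E\|G_2\|^4\le W^2$.
- By (13), $\mathbb E\|G_1\|^2\le3A^2d_1/J\le3W$. Hence $\mathbb E\|G\|^2\le4W$.

On $\mathcal E$, (17) puts the eigenvalues of $2\nabla^2L$ in $[1-3\epsilon,1+3\epsilon]$. The minimizer $\omega^*$ therefore satisfies
$$\|\omega^*-\omega_0+G\|\le4\epsilon\|G\|,\qquad\Delta(\omega)\ge\|\omega-\omega^*\|^2/8.\tag{18}$$
In the original coordinates,
$$\|w^*\|\le\sqrt{2d_1}\,\|\theta\|+2\sqrt{2d_2}\,\|G\|\le\tfrac12+\sqrt{8\epsilon}\le1.$$
Also $|\xi_j^\top\theta|\le1$, so $\mathbb E[\phi_z'(0)^2\mid x]\le1/2$. Thus every instance in $\mathcal E$ satisfies Assumptions 1 and 2 with $\Lambda=4$.

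Suppose that a protocol has expected excess risk at most $r$ on all admissible instances. Let $\hat G$ be the projection of $-\hat\omega_2$ onto the ball of radius $\sqrt W$, where $\hat\omega_2$ is the second block of its output. On $\mathcal E$, (18) gives
$$\|\hat G-G_2\|^2\le16\Delta(\hat\omega)+32\epsilon W.$$
By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $C\sqrt\epsilon\,W$ to the mean squared error. With (14),
$$W/2000\le16r+C\sqrt\epsilon\,W.$$
Fixing $\epsilon$ small enough gives $r\ge W/64000$.

Finally, $\rho\ge cn^{-1/4}/\ell$ and $J\le C\ell^4(n+mK)$, with constants now depending on the fixed $\epsilon$. Hence
$$W\ge\frac{\epsilon^2\rho^{s-1}}{2\sqrt J}\ge\frac c{\log^4N}\cdot\frac{n^{-(s-1)/4}}{\sqrt{n+mK}}.$$
This proves Theorem 3.

For Corollary 2, run CODA with $\lfloor m/4\rfloor$ forwarded samples. By Appendix A.4, the rest of the message takes $\mathcal O(d\log^3N)\le md$ bits. The bound (4) then matches Theorem 3 up to powers of $\log N$. The second term of the rate is at most $N^{-1/2}$ exactly when $n+mK\ge Kn^{(3-s)/2}$, which gives the two stated alternatives. ∎
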